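\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Cont}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mom}[1]{\big\langle #1\big\rangle_r}

\title{The optimal depth of \textsc{Rad} folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real and Discrete (\textsc{Rad}) flows simplify a density by folding its domain. Their universal approximation theorem states that $\log_3(1/\epsilon)+O(1)$ surjections, each with three linear pieces, bring a $\Cont^1$ density within $\epsilon$ of the uniform density in the supremum norm. Its proof uses pieces of equal size, and leaves open whether unequal pieces do better. We show that $\frac23\log_3(1/\epsilon)+O(1)$ surjections suffice and that the factor $\frac23$ is optimal. More generally, for $\Cont^s$ densities and every $s>0$, the optimal factor is $1/\min(s+\frac12,2)$. It is attained by random folds whose law depends neither on the density nor on $s$, and element-wise layers attain it in every dimension. The matching lower bound holds even in total variation distance, for arbitrary three-piece maps chosen with full knowledge of the density.
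\end{abstract}

\section{Introduction}

A flow based model describes data $X$ through a map $f$ for which $Z=f(X)$ has a simple distribution \citep{papamakarios}. Usually $f$ is a bijection, and the expressive power of such models has been studied in detail \citep{koehler,draxler}. The \textsc{Rad} model of \citet{dinh}, later included in the framework of \citet{nielsen}, takes $f$ to be a composition of piecewise invertible surjections. A discrete variable records the piece used at each layer, so that $N$ layers with three pieces define a mixture of $3^N$ components with an exact likelihood.

\citet[Theorem 1]{dinh} prove that $N$ such layers bring any positive $\Cont^1$ density on an interval within $O(3^{-N})$ of the uniform density. They cut the interval into equal thirds, and suggest that other sizes might reduce the depth. We know of no later improvement of their bound, and of no lower bound for general three-piece maps. Spectral theory describes the iteration of a fixed piecewise linear Markov map \citep{butterley} and the average over random iterations \citep{jain}. The present question concerns instead the best individual sequence of maps for a given density.

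A hint comes from numerical integration. Each value of the folded density is a quadrature rule with $n=3^N$ nodes, and on $\Cont^s$ randomization improves the optimal quadrature error from $n^{-s}$ to $n^{-s-1/2}$ \citep{bakhvalov}. Randomly dilating and shifting a lattice is enough for this gain \citep{krieg,ullrich}. A similar square root cancellation between inverse branches occurs in partially expanding dynamics \citep{tsujii,faure}. These results suggest the exponent, but give neither of the bounds needed here. An upper bound must control a continuum of quadrature rules simultaneously, with only $2N$ parameters. A lower bound must allow the rules to be chosen after the whole density has been seen.

In this paper we determine the optimal rate, up to powers of $N$. It is
\[
3^{-\gamma N},\qquad \gamma=\min\big(s+\tfrac12,\,2\big),
\]
for every smoothness $s>0$. Theorem~\ref{thm:upper} attains it by slightly perturbing the equal folds, and Theorem~\ref{thm:lower} shows that no sequence of three-piece maps does better. In the setting of \citet{dinh}, the number of mixture components needed for accuracy $\epsilon$ falls from order $\epsilon^{-1}$ to order $\epsilon^{-2/3}$, and this exponent is the best possible.

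\section{Model definition}

We rescale $[-1,1]$ to $[0,1]$, so that the uniform density is the constant $1$, and write $\norm{\cdot}_q$ for the norm of $L^q([0,1])$. The norm of $\Cont^s$ is the sum of the supremum norms of the derivatives of orders $0,\dots,\lfloor s\rfloor$, plus, if $s$ is not an integer, the H\"older constant of order $s-\lfloor s\rfloor$ of the last one. The constants $C,c>0$ may change from line to line. They depend only on $s$ and, where one is present, on the exponent $q$.

\subsection{Partitioning}

A \emph{three-piece map} is a map from $[0,1]$ to itself that is affine with nonzero slope on each of
\[
I_1=(0,a),\qquad I_2=(a,b),\qquad I_3=(b,1),
\]
for some $0<a<b<1$. We require neither continuity nor surjectivity. Flat pieces are excluded because they turn a positive density into a measure with an atom. Let $\F_N$ be the set of compositions $f=f_N\circ\dots\circ f_1$ of $N$ three-piece maps. The identity is a three-piece map, so $\F_N\subset\F_{N+1}$.

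The \emph{fold} with breakpoints $a,b$ is the continuous three-piece surjection with inverse branches
\begin{equation}\label{eq:branches}
\phi_1(z)=az,\qquad \phi_2(z)=b-(b-a)z,\qquad \phi_3(z)=b+(1-b)z,\qquad z\in[0,1].
\end{equation}
This is the surjection of \citet{dinh}. Our upper bounds use only folds, while our lower bounds hold on all of $\F_N$.

\subsection{Change of variable formula}

If $X$ has density $p$ and $f\in\F_N$, then $f(X)$ has density
\[
P_fp(z)=\sum_{x:\,f(x)=z}\frac{p(x)}{|f'(x)|}.
\]
For one fold this operator is $Pg=\sum_{i=1}^3w_i\,g\circ\phi_i$, where $w_i=|I_i|$. It preserves constants and integrals, and does not increase the supremum norm.

The quantity to minimize is $\norm{P_fp-1}_\infty$. Indeed, for positive $p$, the \textsc{Rad} model with uniform latent density and exact gating distributions has density $p/((P_fp)\circ f)$. If $\norm{P_fp-1}_\infty\le\epsilon<1$, it reproduces $p$ with relative error at most $\epsilon/(1-\epsilon)$. As in \citet{dinh}, we count the surjections and leave aside the cost of approximating the gates.

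\section{Building the surjection}

\subsection{A random fold}

The equal fold, with $a=\frac13$ and $b=\frac23$, sends $\cos(3k\pi x)$ to $\cos(k\pi z)$ for every integer $k$. The densities $1+c\,3^{-sN}\cos(3^N\pi x)$ are bounded in $\Cont^s$ and still have error $c\,3^{-sN}$ after $N$ equal folds. To do better, we must prevent the three branches from adding up coherently.

For $0<\delta\le\frac1{24}$, a \emph{$\delta$-fold} is a fold whose breakpoints are independent and uniform on $[\frac13-\delta,\frac13+\delta]$ and $[\frac23-\delta,\frac23+\delta]$. It satisfies $|w_i-\frac13|\le2\delta$ and $w_i\ge\frac14$. Its law is invariant under the \emph{reflection} $x\mapsto1-x$, $z\mapsto1-z$, which replaces $(a,b)$ by $(1-b,1-a)$ and exchanges the first and third branches.

For $j\in\{0,1,2\}$, differentiating $j$ times gives $(Pg)^{(j)}=3^{-j}\,T(g^{(j)})$, where
\[
Th=\sum_{i=1}^3c_i\,h\circ\phi_i,\qquad c_i=w_i(3\phi_i')^j,\qquad |c_i|\le\tfrac13e^{18\delta}.
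\]
All statements about $T$ hold for each of these three values of $j$. Let $\TV(h)$ be the essential variation of $h$ on $(0,1)$. Since the intervals $I_i$ are disjoint, every realization of the fold satisfies, for $1\le q<\infty$,
\begin{equation}\label{eq:basic}
\TV(Th)\le\tfrac13e^{18\delta}\TV(h),\qquad
\sum_i\norm{c_i\,h\circ\phi_i}_q^q\le3^{1-q}e^{18q\delta}\norm h_q^q .
\end{equation}
As $e^{18\delta}<3$, we also have $\norm{Th}_1\le3\norm h_1$ and $\norm{Th}_\infty\le3\norm h_\infty$.

Smooth functions contract faster. For $g\in\Cont^2$ put $\norm g_*=|g'(0)|+\norm{g''}_1$. This bounds $\norm{g'}_\infty$, and it bounds $\norm g_\infty$ if $\int g=0$. We have
\[
(Pg)'(0)=w_1^2g'(0)+(w_3^2-w_2^2)g'(b),\qquad \norm{(Pg)''}_1\le\max_iw_i^2\,\norm{g''}_1,
\]
and therefore
\begin{equation}\label{eq:smooth}
\norm{Pg}_*\le\big(\tfrac19e^{12\delta}+4\delta\big)\norm g_*\le\tfrac19e^{48\delta}\norm g_* .
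\end{equation}

\subsection{Decorrelation}

Two different branches of a $\delta$-fold interact weakly, in two senses. Part (ii) below is a form of the classical smoothing property of the Radon transform \citep{natterer}.

\begin{lemma}\label{lem:pairs}
Consider a $\delta$-fold and two indices $i\ne i'$.
\begin{enumerate}
\item[(i)] If $z$ is uniform on $[0,1]$ and independent of the fold, then $(\phi_i(z),\phi_{i'}(z))$ has a density bounded by $8/\delta$.
\item[(ii)] If a real function $u\in L^2$ has integral zero on each of the $M$ equal subintervals of $[0,1]$, then $B_{ii'}=\int_0^1u(\phi_i(z))\,u(\phi_{i'}(z))\,dz$ satisfies
\[
\E|B_{ii'}|\le C\delta^{-1}M^{-1/8}\norm u_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $a$ and put $t=b(1-z)$. On the event $z\le\frac12$, the pair $(z,t)$ has density at most $1/\delta$. By \eqref{eq:branches}, the three branches equal $az$, $az+t$ and $z+t$. Any two of these linear forms in $(z,t)$ have determinant $\pm a$ or $\pm(1-a)$. This event therefore contributes a density of at most $4/\delta$. By reflection, so does the event $z\ge\frac12$.

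(ii) Let $\norm u_2=1$. By reflection it suffices to treat the pairs $(1,2)$ and $(1,3)$. Define
\[
F(x,y)=u(x)u(y)\,\one_{\{0\le x\le y\le1\}},\qquad R(\mu,\beta)=\int_\R F(x,\mu x+\beta)\,dx .
\]
The segment $z\mapsto(\phi_1(z),\phi_{i'}(z))$ goes from $(0,b)$ to $(a,a)$ if $i'=2$, and from $(0,b)$ to $(a,1)$ if $i'=3$. In both cases it is the entire intersection of a line with the triangle $\{0\le x\le y\le1\}$. Hence $B_{1i'}=R(\mu,b)/a$, with $\mu=1-b/a$ or $\mu=(1-b)/a$ respectively. In both cases $|\mu|\le2$ and $|\partial\mu/\partial a|\ge1$. Changing variables from $a$ to $\mu$, and then using Plancherel's theorem in $\beta$, gives
\[
\E B_{1i'}^2\le\frac4{\delta^2}\int_{-2}^2\int_\R R(\mu,\beta)^2\,d\beta\,d\mu
=\frac2{\pi\delta^2}\int_{-2}^2\int_\R|\widehat F(-\mu\xi,\xi)|^2\,d\xi\,d\mu ,
\]
where $\widehat F(\zeta,\xi)=\iint F(x,y)e^{-\mathrm i(\zeta x+\xi y)}\,dx\,dy$.

Let $\Lambda=M^{1/4}$. The substitution $\zeta=-\mu\xi$ bounds the part of the last integral with $|\xi|>\Lambda$ by $\Lambda^{-1}\iint|\widehat F|^2\le C/\Lambda$. For the other part, the primitive $U(y)=\int_0^yu$ vanishes at the multiples of $1/M$, so $|U|\le M^{-1/2}$. Integration by parts gives
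\[
\Big|\int_x^1u(y)e^{-\mathrm i\xi y}\,dy\Big|\le(1+|\xi|)M^{-1/2}.
\]
Since $\norm u_1\le1$, the same bound holds for $|\widehat F(\zeta,\xi)|$. The part with $|\xi|\le\Lambda$ is thus at most $C\Lambda^3/M$. Altogether $\E B_{1i'}^2\le C\delta^{-2}M^{-1/4}$.
\end{proof}

We turn these facts into inequalities in the spirit of \citet{lasota}: one layer contracts a function, up to a part with better regularity. For a random variable $Y\ge0$ and $r\ge1$, write $\mom Y=(\E Y^r)^{1/r}$.

\begin{lemma}\label{lem:step}
Let $2\le q<\infty$. There is $C$ such that the following holds for a $\delta$-fold and every $r\ge1$, with $D=(e^r/\delta)^C$.
\begin{enumerate}
\item[(i)] Every $h\in L^2$ has a decomposition $h=u+v$, linear in $h$ and not depending on the realization of the fold, with
\[
\mom{\norm{Tu}_2}\le3^{-1/2}e^{19\delta}\norm h_2,\qquad \TV(v)\le D\norm h_2 .
\]
\item[(ii)] Every $h\in L^q$ satisfies $\mom{\norm{Th}_q}\le3^{1/q-1}e^{19\delta}\norm h_q+D\norm h_2$.
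\end{enumerate}
\end{lemma}

\begin{proof}
If $0\le Y\le y$ for a constant $y\ge1$, convexity gives $(1+Y)^r\le1+(1+y)^rY$. Consequently
\begin{equation}\label{eq:convex}
\E Y\le\delta(1+y)^{-r}\quad\Longrightarrow\quad\mom{1+Y}\le e^\delta .
\end{equation}
In both parts we may assume that the function $u$ defined below is nonzero.

(i) Let $v$ be the step function obtained by averaging $h$ on each of $M$ equal subintervals, and let $u=h-v$. Then $\TV(v)\le2M\norm h_2$ and $\norm u_2\le\norm h_2$. Expanding the square and using \eqref{eq:basic},
\[
\norm{Tu}_2^2\le\tfrac13e^{36\delta}\norm u_2^2\,(1+Y),\qquad Y=\norm u_2^{-2}\sum_{i<i'}|B_{ii'}| .
\]
The Cauchy--Schwarz inequality and $w_i\ge\frac14$ give $Y\le12$. Lemma~\ref{lem:pairs}(ii) gives $\E Y\le C\delta^{-1}M^{-1/8}$. Take $M=\lceil(C\,13^r\delta^{-2})^8\rceil$ and apply \eqref{eq:convex}.

(ii) For $\Lambda>0$, the set $A=\{|h|>\Lambda\norm h_2\}$ has measure at most $\Lambda^{-2}$. Put $u=h\one_A$, so that $\norm{T(h-u)}_q\le3\Lambda\norm h_2$. We have the pointwise bound
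\[
|Tu|^q\le\sum_i|c_i\,u\circ\phi_i|^q\Big(1+3^{q-1}\sum_{i'\ne i}\one_A\circ\phi_{i'}\Big).
\]
It is an equality where at most one branch falls in $A$, and follows from H\"older's inequality elsewhere. Integrating it and using \eqref{eq:basic},
\[
\norm{Tu}_q^q\le3^{1-q}e^{18q\delta}\norm u_q^q\,(1+Y),\qquad
Y=\frac{3^q}{\norm u_q^q}\sum_{i\ne i'}\int_0^1|u\circ\phi_i|^q\;\one_A\circ\phi_{i'} .
\]
Here $Y\le24\cdot3^q$, and Lemma~\ref{lem:pairs}(i) gives $\E Y\le48\cdot3^q\delta^{-1}\Lambda^{-2}$. Take $\Lambda^2=48\cdot3^q\delta^{-2}(1+24\cdot3^q)^r$ and apply \eqref{eq:convex}.
\end{proof}

\subsection{Composition}

We can now define the construction. Given the depth $N$, set
\begin{equation}\label{eq:law}
\ell_k=1+\min(k,N-k),\qquad \delta_k=\frac1{24\,\ell_k^2},\qquad f=f_N\circ\dots\circ f_1,
\end{equation}
where the $f_k$ are independent $\delta_k$-folds. Write $P_k$ and $T_k$ for their operators, with the same $j$ in every layer. This schedule has two useful properties. First, $\sum_k\delta_k\le1$, so the factors $e^{C\delta_k}$ have a bounded product. Second, $\ell_i\le\ell_k(1+k-i)$ for $i\le k$, so the constants $D_i$ of Lemma~\ref{lem:step} satisfy
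\begin{equation}\label{eq:slow}
D_i+3\le(e^r\ell_k)^C(1+k-i)^C,\qquad 1\le i\le k .
\end{equation}

Let $[h]_q=\norm{h-\int h}_q$, and note that $[h]_q\le\TV(h)$. The next result says that the $3^k$ branches of $k$ layers cancel at the same rate as independent terms.

\begin{proposition}\label{prop:sqrt}
For $2\le q<\infty$, $r\ge1$, $0\le k\le N$ and $h\in L^q$,
\[
\mom{[T_k\cdots T_1h]_q}\le(e^r\ell_k)^C\,3^{-k/2}\norm h_q .
\]
\end{proposition}

\begin{proof}
First let $q=2$. Put $h_0=h$. Given $h_{i-1}$, decompose it as $u_i+v_i$ by Lemma~\ref{lem:step}(i) with $\delta=\delta_i$, and put $h_i=T_iu_i$. Then
\[
T_k\cdots T_1h=h_k+\sum_{i=1}^kT_k\cdots T_iv_i .
\]
Since $h_{i-1}$ is independent of $f_i$, conditioning and induction give $\mom{\norm{h_i}_2}\le C3^{-i/2}\norm h_2$. By \eqref{eq:basic},
\[
[T_k\cdots T_iv_i]_2\le C3^{-(k-i)}\TV(v_i)\le C3^{-(k-i)}D_i\norm{h_{i-1}}_2 .
\]
Therefore
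\[
\mom{[T_k\cdots T_1h]_2}\le C3^{-k/2}\norm h_2\Big(1+\sum_{i=1}^k3^{-(k-i)/2}D_i\Big),
\]
and \eqref{eq:slow} gives the claim.

Now let $q>2$, and write $H_i=T_i\cdots T_1h$ and $\tilde H_i=H_i-\int H_i$. Since $T_i$ sends constants to constants,
\[
[H_i]_q=[T_i\tilde H_{i-1}]_q\le\norm{T_i\tilde H_{i-1}}_q+\norm{T_i\tilde H_{i-1}}_1\le\norm{T_i\tilde H_{i-1}}_q+3[H_{i-1}]_2 .
\]
Applying Lemma~\ref{lem:step}(ii) conditionally on $f_1,\dots,f_{i-1}$ gives
\[
\mom{[H_i]_q}\le3^{1/q-1}e^{19\delta_i}\mom{[H_{i-1}]_q}+(D_i+3)\mom{[H_{i-1}]_2}.
\]
We iterate this inequality, and use the case $q=2$ and \eqref{eq:slow}, to obtain
\[
\mom{[H_k]_q}\le(e^r\ell_k)^C\,3^{-k/2}\norm h_q\sum_{i=0}^k3^{-(1/2-1/q)(k-i)}(1+k-i)^C .
\]
The sum is bounded because $q>2$.
\end{proof}

\subsection{Universal approximation}

A component of the density at frequency $3^J$ gains a factor $3^{-1/2}$ in each of the first $J$ layers. By then it is smooth, and it gains a factor $\frac19$ in each remaining layer. Summing over $J$ gives our first main result. Recall that $\gamma=\min(s+\frac12,2)$.

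\begin{theorem}\label{thm:upper}
Let $s>0$ with $s\ne\frac32$. There is $C=C(s)$ such that, for all $N\ge1$, $r\ge1$ and $g\in\Cont^s$, the random composition of folds \eqref{eq:law} satisfies
\[
\Big(\E\,\big\lVert P_fg-\textstyle\int g\big\rVert_\infty^r\Big)^{1/r}\le e^{Cr}\,\norm g_{\Cont^s}\,3^{-\gamma N}.
\]
For $s=\frac32$ the same bound holds with an additional factor $N^C$. In particular, for every $\Cont^1$ density $p$ and every $N$, there are $N$ folds whose composition satisfies
\[
\norm{P_fp-1}_\infty\le C\,\norm{p'}_\infty\,3^{-3N/2}.
\]
\end{theorem}

\begin{proof}
The case $s>2$ follows from the case $s=2$, so we assume $s\le2$. We also assume $\norm g_{\Cont^s}=1$, and fix $q=2+2/s$.

\emph{Decomposition.} We can write $g-\int g=\sum_{J\ge0}g_J$, where the $g_J$ are smooth and
\begin{equation}\label{eq:pieces}
\textstyle\int g_J=0,\qquad\norm{g_J^{(j)}}_\infty\le C3^{J(j-s)}\quad(j=0,1,2).
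\end{equation}
To see this, extend $g$ to $\R$ with comparable norm. Take an even, smooth, compactly supported $\chi$ of integral one, and put $\chi_J=3^J\chi(3^J\cdot)$. The functions $g*\chi_0$ and $g*(\chi_J-\chi_{J-1})$, $J\ge1$, sum uniformly to $g$. The kernels $\chi_J-\chi_{J-1}$ and their derivatives annihilate affine functions, so Taylor's formula gives the bounds in \eqref{eq:pieces}. Finally, subtract from each term its mean on $[0,1]$.

\emph{The first layers.} Fix $J$, and put $k=\min(J,N)$ and $G=P_k\cdots P_1g_J$. Then $G^{(j)}=3^{-jk}T_k\cdots T_1(g_J^{(j)})$. We claim that
\begin{equation}\label{eq:G}
\mom{\norm{G^{(j)}}_q}\le(e^r\ell_k)^C\,3^{-k/2-Js}\,3^{j(J-k)}\qquad(j=0,1,2).
\end{equation}
Proposition~\ref{prop:sqrt} and \eqref{eq:pieces} give this bound for $[G^{(j)}]_q$, so only the means remain to be controlled. The mean of $G$ is zero. For any $H\in\Cont^1$, with $\mu=\int H'$, the function $H(z)-\mu z$ has variation at most $[H']_q$. Hence $|\mu|/4\le[\mu z]_q\le[H]_q+[H']_q$, and so
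\[
\norm{H'}_q\le5\big([H]_q+[H']_q\big).
\]
Apply this to $H=G$ and to $H=G'$. As the right side of \eqref{eq:G} is nondecreasing in $j$, the claim follows.

\emph{Low frequencies.} If $J\le N$, then $k=J$. We have $\norm G_*\le\norm{G'}_1+2\norm{G''}_1$. Applying \eqref{eq:smooth} to the remaining $N-J$ layers gives
\begin{equation}\label{eq:low}
\mom{\norm{P_fg_J}_\infty}\le(e^r\ell_J)^C\,3^{-(s+1/2)J}\,9^{-(N-J)}.
\end{equation}
We sum over $0\le J\le N$. If $s<\frac32$, we use $\ell_J\le1+N-J$, and the sum is at most $e^{Cr}3^{-(s+1/2)N}$. If $s>\frac32$, we use $\ell_J\le1+J$, and it is at most $e^{Cr}9^{-N}$. If $s=\frac32$, it is at most $e^{Cr}N^C9^{-N}$.

\emph{High frequencies.} If $J>N$, then $G=P_fg_J$ and $\ell_k=\ell_N=1$. Since $G$ has mean zero, it vanishes somewhere. Integrating the derivative of $|G|^q$ gives $\norm G_\infty^q\le q\norm G_q^{q-1}\norm{G'}_q$. By H\"older's inequality and \eqref{eq:G},
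\[
\mom{\norm{P_fg_J}_\infty}\le e^{Cr}\,3^{-(s+1/2)N}\,3^{-(s-1/q)(J-N)}.
\]
As $s>1/q$, the sum over $J>N$ is at most $e^{Cr}3^{-(s+1/2)N}$.

This proves the moment bound. For the last assertion, take $s=r=1$ and $g=p-1$, for which $\norm g_{\Cont^1}\le2\norm{p'}_\infty$, and choose a realization whose error is at most the mean.
\end{proof}

No search over breakpoints is needed. By Markov's inequality, a single draw from \eqref{eq:law} has error at most ten times the mean with probability at least $\frac9{10}$.

\subsection{Higher dimension}

Because Theorem~\ref{thm:upper} controls all moments, one draw can serve many functions at once. This gives the same exponent for element-wise layers in any dimension.

\begin{corollary}\label{cor:dim}
Let $s>0$, and let $p$ be a density on $[0,1]^d$ that has $\Cont^s$ norm at most $B$ as a function of any one coordinate, the others being fixed. Apply the random map \eqref{eq:law} to every coordinate. The resulting density $p_N$ satisfies
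\[
\E\norm{p_N-1}_\infty\le B\,e^{C\sqrt{dN}}\,3^{-\gamma N},
\]
where $C$ depends only on $s$.
\end{corollary}

\begin{proof}
Let $P^{[i]}$ denote $P_f$ acting on the $i$th variable, and $\Pi^{[i]}$ integration in that variable. These operators do not increase the supremum norm, and those acting on different variables commute. A telescoping sum gives
\[
\norm{p_N-1}_\infty=\Big\lVert\prod_iP^{[i]}p-\prod_i\Pi^{[i]}p\Big\rVert_\infty\le\sum_{i=1}^d\norm{(P^{[i]}-\Pi^{[i]})p}_\infty .
\]
In the $i$th term, restrict the other coordinates to a grid of mesh at most $9^{-N/\min(s,1)}$. This changes the term by at most $2dB\,9^{-N}$, and leaves at most $e^{CdN}$ functions of one variable. By Theorem~\ref{thm:upper}, the expected maximum of their errors is at most $e^{CdN/r}e^{Cr}BN^C3^{-\gamma N}$. Take $r=\sqrt{dN}$, and absorb the powers of $d$ and $N$ into the exponential.
\end{proof}

\section{Optimality}

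One might hope to improve on random folds by fitting the breakpoints to the density, or by using other three-piece maps. We show that neither improves the exponent.

\subsection{Branches}

Let $f\in\F_N$ and $n=3^N$. Denote by $I_{k,i}$ the pieces of $f_k$, and by $\phi_{k,i}$ the inverse of its $i$th affine piece, extended affinely to $\R$. For a word $\alpha\in\{1,2,3\}^N$, put
\[
\phi_\alpha=\phi_{1,\alpha_1}\circ\dots\circ\phi_{N,\alpha_N},\qquad w_\alpha=|\phi_\alpha'| .
\]
Call $\alpha$ \emph{active} at $z$ if
\begin{equation}\label{eq:active}
\phi_{k,\alpha_k}\circ\dots\circ\phi_{N,\alpha_N}(z)\in I_{k,\alpha_k}\qquad\text{for all }1\le k\le N .
\end{equation}
In that case the \emph{node} $\phi_\alpha(z)$ passes through the pieces $\alpha_1,\dots,\alpha_N$ and is mapped to $z$. A node therefore determines both $\alpha$ and $z$. We use the following version of the density, together with its total weight:
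\[
P_fp(z)=\sum_{\alpha\text{ active at }z}w_\alpha\,p(\phi_\alpha(z)),\qquad W(z)=\sum_{\alpha\text{ active at }z}w_\alpha .
\]
Although there are exponentially many words, the set of active words changes rarely.

\begin{lemma}\label{lem:critical}
For $f\in\F_N$, there is a set $S_f$ of at most $6N$ points such that the set of active words is constant on each component of $(0,1)\setminus S_f$.
\end{lemma}

\begin{proof}
We use induction on $N$, starting from the empty set for $N=0$. Let $S$ be the set for the first $N-1$ layers. Let $S_f$ consist of $f_N(S)$ and the endpoints of the three intervals $f_N(I_{N,i})$. An open interval $V$ that avoids $S_f$ is either disjoint from $f_N(I_{N,i})$ or contained in it. In the first case no word ending in $i$ is active on $V$. In the second case $\phi_{N,i}(V)$ is a subinterval of $I_{N,i}$ that avoids $S$, and the induction hypothesis applies.
\end{proof}

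\subsection{Hard densities}

There are two obstructions. For large $s$ it is convexity, since the curvatures contributed by the branches cannot cancel. For small $s$ we use a sum of bumps with random signs, as in \citet{bakhvalov}. To defeat all maps at once, we test each map at about $N^2$ points, show that the tests are conditionally independent, and count the essentially different maps.

The count relies on the following theorem of \citet{warren}, in the form given by \citet{goldberg}. Counting arguments of this kind are a standard route to lower bounds in nonlinear approximation \citep{maiorov}.

\begin{quote}
\emph{If $M\ge v$, then $M$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(8eDM/v)^v$ different sign patterns in $\{-1,0,1\}^M$.}
\end{quote}

\begin{theorem}\label{thm:lower}
For every $s>0$ there are $c>0$ and a density $p\in\Cont^s$, with $\frac12\le p\le\frac32$, such that
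\[
\norm{P_fp-1}_\infty\ge\norm{P_fp-1}_1\ge c\,N^{-5}\,3^{-\gamma N}\qquad\text{for all }N\ge1\text{ and all }f\in\F_N .
\]
\end{theorem}

\begin{proof}[Proof for $s\ge\frac32$]
Take $p(x)=\frac56+\frac12x^2$. We may assume $\norm{P_fp-1}_1\le\frac14$. On each component $V$ of $(0,1)\setminus S_f$, the weight $W$ is constant and $P_fp$ is a polynomial of degree at most two. If $W<\frac13$ on $V$, then $P_fp<\frac12$ there, so such components have total length at most $\frac12$. On each of the others, H\"older's inequality gives
\[
(P_fp)''=\sum_{\alpha\text{ active}}w_\alpha^3\ge\frac{W^3}{n^2}\ge\frac1{27n^2}.
\]
By scaling, every quadratic polynomial $H$ satisfies $\int_V|H|\ge c|H''|\,|V|^3$. These other components number at most $6N+1$ and have total length at least $\frac12$, so the cubes of their lengths sum to at least $\frac18(6N+1)^{-2}$. Hence $\norm{P_fp-1}_1\ge cN^{-2}9^{-N}$.
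\end{proof}

\begin{proof}[Proof for $s<\frac32$]
\emph{The density.} Fix a smooth function $\psi$, supported in $(-1,1)$, with integral zero and equal to $1$ on $[-\frac12,\frac12]$. Let $\kappa\ge24$ be an integer, to be chosen in terms of $s$. For $N\ge1$ put
\[
L_N=\kappa N^2,\qquad m_N=48\,L_N3^N,\qquad\lambda_N=c_0N^{-2}m_N^{-s}.
\]
With independent uniform signs $\xi_{N,\nu}$, define
\[
p(x)=1+\sum_{N\ge1}\lambda_N\sum_{\nu=1}^{m_N-1}\xi_{N,\nu}\,\psi(m_Nx-\nu).
\]
At most two bumps of the same level overlap at any point, so the $N$th term has $\Cont^s$ norm at most $Cc_0N^{-2}$. For small $c_0=c_0(s)\le1$, the series converges in $\Cont^s$ and $\norm{p-1}_{\Cont^s}\le\frac12$. Thus, whatever the signs, $p$ is a density with
\begin{equation}\label{eq:p}
\tfrac12\le p\le\tfrac32,\qquad|p(x)-p(y)|\le|x-y|^{\min(s,1)} .
\end{equation}

\emph{The tests.} Fix $N$, and drop it from the notation $L_N,m_N,\lambda_N$. Put $\eta=\lambda/(12\sqrt n)$. For $f\in\F_N$, $\theta\in[\frac14,\frac34]$ and $t=0,\dots,L-1$, let
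\[
V_t=\Big(\frac tL,\frac{t+1}L\Big),\qquad z_t=\frac{t+\theta}L,\qquad
\Delta(f,\theta)=\frac1L\sum_{t=0}^{L-1}|P_fp(z_t)-1| .
\]
Call the pair $(f,\theta)$ \emph{regular} if $W(z_t)\le L$ for all $t$, and $W(z_t)\ge\frac13$ for at least $3L/4$ values of $t$. This property does not involve the signs.

Every pair with $\Delta(f,\theta)\le\frac18$ is regular. Indeed, \eqref{eq:p} gives $W(z_t)\le2P_fp(z_t)\le2+L/4\le L$. Moreover $P_fp(z_t)\ge\frac12$, and hence $W(z_t)\ge\frac13$, for at least $3L/4$ values of $t$.

\emph{One regular pair.} We claim that each fixed regular pair satisfies
\begin{equation}\label{eq:smallball}
\mathbb P\big(\Delta(f,\theta)<\eta/32\big)\le e^{-L/2048}.
\end{equation}
Call $t$ \emph{good} if $W(z_t)\ge\frac13$ and $V_t$ avoids $S_f$. There are at least $3L/4-6N\ge L/2$ good indices. For good $t$, let $A_t$ be the set of words active at $z_t$ with $w_\alpha\ge1/(6n)$. The other active words have total weight at most $\frac16$, so
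\[
\sigma_t^2:=\sum_{\alpha\in A_t}w_\alpha^2\ge\frac1{6n}\cdot\frac16=\frac1{36n}.
\]

Let $t$ be good and $\alpha\in A_t$, and put $x=\phi_\alpha(z_t)$. By Lemma~\ref{lem:critical}, $\alpha$ is active throughout $V_t$. The interval $\phi_\alpha(V_t)$ therefore lies in $(0,1)$, and among all the nodes of $z_0,\dots,z_{L-1}$ it contains only $x$. It also contains the open interval centred at $x$ of radius $w_\alpha/(4L)\ge2/m$. Let $\nu(\alpha,t)$ be an integer nearest to $mx$. The bump $\psi(m\,\cdot-\nu(\alpha,t))$ is supported in $\phi_\alpha(V_t)$. Hence it occurs in the definition of $p$, equals $1$ at $x$, and vanishes at all the other nodes. In particular, the integers $\nu(\alpha,t)$ are distinct.

Condition on all signs other than these $\xi_{N,\nu(\alpha,t)}$. For good $t$ we then have
\[
P_fp(z_t)-1=\mu_t+\lambda Y_t,\qquad Y_t=\sum_{\alpha\in A_t}w_\alpha\,\xi_{N,\nu(\alpha,t)},
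\]
where the $\mu_t$ are constants and the $Y_t$ are independent and symmetric. Since $\E Y_t^4\le3\sigma_t^4$, the Paley--Zygmund inequality gives $\mathbb P(|Y_t|\ge\sigma_t/2)\ge\frac3{16}$. By symmetry, and because $\lambda\sigma_t/2\ge\eta$, it follows that $\mathbb P(|\mu_t+\lambda Y_t|\ge\eta)\ge\frac3{32}$. The number of good $t$ for which this event occurs has mean at least $3L/64$. By Hoeffding's inequality, it is less than $L/32$ with probability at most $\exp(-2(L/64)^2/L)$. This proves \eqref{eq:smallball}.

\emph{Counting the pairs.} Put $\tau=\lceil5/\min(s,1)\rceil$ and $Q=n^\tau$. A pair $(f,\theta)$ is described by $8N+1$ real parameters: $\theta$, the breakpoints, and the coefficients of the affine maps $\phi_{k,i}$. For all words $\alpha$ and all $t$, we compare
\begin{itemize}
\item the left side of \eqref{eq:active} at $z=z_t$ with $0$, $1$ and the two breakpoints of $f_k$, for each $k$;
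\item $\phi_\alpha(z_t)$ with each multiple of $1/Q$ in $[0,1]$;
\item $\phi_\alpha'$ with each multiple of $1/Q$ in $[-L,L]$.
\end{itemize}
Each comparison is the sign of a polynomial of degree at most $N+1$ in the parameters. For $N\ge N_0(s,\kappa)$, the number of these polynomials lies between $8N+1$ and $n^{\tau+2}$. By Warren's theorem, the number of sign patterns is at most
\[
(8e\,n^{\tau+2})^{8N+1}\le e^{C_1N^2},
\]
where $C_1$ is an integer that depends on $s$ but not on $\kappa$.

Two regular pairs with the same pattern have the same active words for each $t$. Their corresponding nodes differ by at most $1/Q$. So do their active weights, because these are at most $L$. By \eqref{eq:p}, for every choice of the signs, their values of $\Delta$ differ by at most
\begin{equation}\label{eq:net}
\frac{3n}{2Q}+L\,Q^{-\min(s,1)}\le3n^{-4}\le\frac\eta{64}.
\end{equation}
Here we have increased $N_0$ if necessary, using that $L\le n$ and $\eta\ge n^{-3}$ for large $N$.

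\emph{All pairs at once.} Set $\kappa=2048(C_1+1)$. For each $N\ge N_0$, select one regular pair from each pattern that contains one. By \eqref{eq:smallball}, the probability that some selected pair, at some level $N\ge N_0$, has $\Delta<\eta/32$ is at most $\sum_{N\ge1}e^{-N^2}<1$. Fix signs for which this does not happen.

By \eqref{eq:net}, every regular pair now has $\Delta\ge\eta/64$. Every other pair has $\Delta>\frac18\ge\eta/64$. Hence, for $N\ge N_0$ and all $f\in\F_N$,
\[
\norm{P_fp-1}_1\ge\int_{1/4}^{3/4}\Delta(f,\theta)\,d\theta\ge\frac\eta{128}\ge c\,N^{-2-2s}\,3^{-(s+1/2)N},
\]
and $2+2s<5$. The case $N<N_0$ follows, with a smaller $c$, from $\F_N\subset\F_{N_0}$.
\end{proof}

For a composition of folds, all words are active on $(0,1)$, so the first argument gives $c\,9^{-N}$ with no power of $N$. For folds and $s>\frac32$, Theorem~\ref{thm:upper} is therefore sharp up to a constant factor.

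\subsection{Results}

Let $N^*(p,\epsilon)$ be the least $N$ for which some $f\in\F_N$ has $\norm{P_fp-1}_\infty\le\epsilon$. Taking logarithms in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the optimal depth.

\begin{corollary}
Let $s>0$. As $\epsilon\to0$, every density $p\in\Cont^s$ satisfies
\[
N^*(p,\epsilon)\le\frac{\log_3(1/\epsilon)}{\min(s+\frac12,2)}+O(1),
\]
with $O(\log\log(1/\epsilon))$ in place of $O(1)$ if $s=\frac32$. Some strictly positive density $p\in\Cont^s$ satisfies
\[
N^*(p,\epsilon)\ge\frac{\log_3(1/\epsilon)}{\min(s+\frac12,2)}-O\big(\log\log(1/\epsilon)\big).
\]
\end{corollary}

The leading term is the same for element-wise three-piece layers in any fixed dimension. The upper bound is Corollary~\ref{cor:dim}. For the lower bound, give the first coordinate the density of Theorem~\ref{thm:lower}, let the others be independent and uniform, and use that passing to a marginal does not increase the $L^1$ distance.

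\section{Conclusion}

Unequal pieces do reduce the depth of \textsc{Rad} folding. Small random perturbations of the breakpoints are worth half a derivative of smoothness, until convexity caps the rate at $9^{-N}$, and no choice of three-piece maps has a better exponent. For $\Cont^1$ densities this removes one third of the layers asymptotically. We have not optimized the constants, and the gap of order $\log\log(1/\epsilon)$ between the two bounds on depth remains open. So does the optimal depth for coupling layers, in which the breakpoints for one coordinate depend on the others.

\end{document}
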